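\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\s}{\sigma}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\vskip.4cm}

\begin{document}
\begin{center}
{\sc\Large A Kauzmann Transition for a\\ Short-Range Random Energy Model\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1truecm

\begin{abstract}
\noindent
We prove that the freezing transition of the random energy model (REM) can survive on $\Z^d$, $d\ge3$, as a singularity of the quenched pressure. The model has a large but fixed number of Ising spins per site, an independent REM on every edge, and a suitably chosen translation invariant Gaussian perturbation, which is small and decays exponentially with the range. In a fixed interval of temperatures we find a single point at which the configurational entropy reaches zero, linearly. At that point the specific heat, measured by one-sided difference quotients, jumps. The overlap distribution acquires a second peak there, and the point-to-set length diverges with exponent one. The perturbation is selected by a variational argument that combines a surface tension estimate with a GREM bound. We do not prove the singularity for the unperturbed model.
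\end{abstract}

\section{Introduction}

The random energy model (REM) \cite{D} is the simplest spin glass that freezes. Its entropy reaches zero at a finite inverse temperature $\beta_c$, where the energy is continuous and the specific heat jumps. The same mechanism governs the generalized model (GREM) and its non-hierarchical versions \cite{BK}. Giardin\`a and Starr \cite{GS} derived the pressure of the REM and the GREM from variational bounds. They also placed these models, together with the Edwards-Anderson model, in the class of Gaussian Hamiltonians $\sum_X\Delta_XJ_X\s_X$. Can a short-range member of this class freeze in the same way?

Such an entropy crisis, first contemplated by Kauzmann \cite{K}, is the central thermodynamic prediction of the random first order theory of glasses \cite{KTW,BB}. Whether it can occur in three dimensions has long been disputed \cite{MD}. The natural test case has an independent REM on each edge of a lattice. It was studied on the line in \cite{FPR1}, and a Migdal-Kadanoff analysis predicts that it has no transition for $d=3$ \cite{AB}. On the rigorous side there are general inequalities between length and time scales \cite{MS}, the convergence of the Edwards-Anderson pressure as $d\to\infty$ (see \cite{MMP} and its references), and replica symmetry breaking for power-law interactions \cite{FPR2}. We know of no earlier proof that a translation invariant Hamiltonian of the above class, with exponentially decaying interactions, can have a pressure that is not twice differentiable.

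In this paper we construct one for every $d\ge3$, by adding a small perturbation to the lattice REM with a large number of spins per site. We prove that its configurational entropy vanishes linearly at a point $\beta_K$, and that the one-sided difference quotients of the energy jump there by nearly the same amount as in the REM. The point-to-set length is of order $(\beta_K-\beta)^{-1}$. The exponent is therefore $1$, whereas the value proposed for liquids in \cite{KTW} is $2/d$.

Long-range order of the overlap does not by itself give a singularity. The small overlap of the liquid might start to grow just before the entropy vanishes, and so round off the transition. We know of no expansion that controls the liquid that far. Our main observation is that a $p$-site interaction, with $p$ large, has an almost exactly annealed effect on the pressure of the liquid, and yet it uses up configurational entropy. A sequence of such interactions, of exponentially decreasing strength, can then move the entropy crisis onto a point where the pressure of the liquid is regular.

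Several tools are borrowed. For the log-concavity of the disorder seen from a Gibbs sample, see \cite{MMP} and its references. The concavity of the pressure in the variances is used in \cite{FPR2}. Our entropy estimates are pointwise forms of Shearer's inequality \cite{CGFS}, one of them obtained with F\"ollmer's drift as in \cite{Le}. The coarse graining of contours is that of \cite{FFS}; see also \cite{DZ}. The selection of the regular point follows the proof of the variational principle of \cite{BP}.

Section 2 defines the model, states the theorem and collects the basic estimates. Section 3 treats the surface tension between replicas, and Section 4 proves the theorem. The Appendix contains a concentration estimate.

\section{The Lattice REM}

\subsection{Set-up and result}

Let $\T=(\Z/L\Z)^d$ and $N=L^d$, with $L$ a power of two. Each site carries $M$ Ising spins, which we write as one variable $\s_x\in\Z_2^M$ with $q=2^M$ values. Let $R_\Lambda(\s,\s')$ be the fraction of sites $x\in\Lambda$ with $\s_x=\s'_x$, and put $R=R_\T$. Let $R_{\rm link}$ be the fraction of edges with agreement at both ends, so that $2R-1\le R_{\rm link}\le R$. Put $\Lambda_p=\{0,\dots,p-1\}^d$. The Hamiltonian is the centered Gaussian family with covariance
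\begin{equation}\label{cov}
\E[H(\s)H(\s')]=\frac{MN}{2}R_{\rm link}(\s,\s')+\frac M2\sum_{p=1}^Lv_p\sum_{x\in\T}R_{x+\Lambda_p}(\s,\s')^p .
\end{equation}
The first term is an independent REM on each edge. The coefficients belong to
$$
\mathcal V_\delta=\{v=(v_p)_{p\ge1}:\ 0\le v_p\le\delta^p\},
$$
and we write $|v|=\sum_p|v_p|$. The covariance depends only on $\s+\s'$. Its Fourier expansion therefore puts $H$ in the form $\sum_X\Delta_XJ_X\s_X$, with translation invariant and exponentially decaying $\Delta_X$.

Let $Z=\sum_\s e^{-\beta H(\s)}$. We denote the Gibbs measure by $G$ and the average over independent replicas by $\langle\cdot\rangle$. The {\em pressure} is
$$
P(\beta,v)=\lim_{L\to\infty}P_L(\beta,v),\qquad P_L=\frac1{MN}\,\E\ln Z .
$$
Let $\cB_\eta(\s)=\{\s':R(\s,\s')\ge1-\eta\}$. The {\em configurational entropy} at resolution $\eta$ is the Franz-Parisi potential \cite{FP}
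$$
\Sigma^\eta=\liminf_{L\to\infty}\Sigma^\eta_L,\qquad \Sigma^\eta_L=-\frac1{MN}\,\E\big\langle\ln G(\cB_\eta(\s))\big\rangle .
$$
We set $\theta_L=\E\langle\ind\{R\ge1/2\}\rangle$ and $\theta=\liminf_L\theta_L$.

Finally, sample $\s$ from $G$, and obtain $\s'$ by resampling the spins in $\Lambda_\ell$ given all the others. Let $\bar R_L(\ell)$ be the mean of $R_{\Lambda_\ell}(\s,\s')$, averaged also over the disorder. The {\em point-to-set length} $\xi$ is the least $\ell$ with $\limsup_L\bar R_L(\ell)<1-\eta/2$, or $\infty$ if there is none.

Put $\beta_c=2\sqrt{\ln2}$ and $I=[\beta_c/2,2\beta_c]$.

\begin{theorem}\label{main}
Let $d\ge3$. There are $C,\eta_0>0$, depending only on $d$, with the following property. For every $0<\eta\le\eta_0$, every $\delta>0$ and every $M\ge M_0(d,\eta,\delta)$, there exist $v\in\mathcal V_\delta$ and $\beta_K$, with $|\beta_K-\beta_c|\le C\eta$, such that the following hold for all $\beta\in I$.
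\begin{itemize}
\item[(a)] The pressure is continuously differentiable in $\beta$, and
$$
\Big|\frac{P'(\beta)-P'(\beta_K)}{\beta-\beta_K}-\frac12\Big|\le C\eta\quad\text{if }\beta<\beta_K,
$$
$$
0\le\frac{P'(\beta)-P'(\beta_K)}{\beta-\beta_K}\le C\sqrt\eta\quad\text{if }\beta>\beta_K .
$$
In particular $P$ is not twice differentiable at $\beta_K$.
\item[(b)] $\Sigma^\eta(\beta)=0$ if $\beta\ge\beta_K$, and $\big|4\Sigma^\eta(\beta)/(\beta_K^2-\beta^2)-1\big|\le C\sqrt\eta$ if $\beta<\beta_K$.
\item[(c)] $\E\langle\ind\{\eta<R<1-\eta\}\rangle\to0$ as $L\to\infty$. Moreover $\theta_L\to0$ if $\beta<\beta_K$, while $0<\liminf\theta_L\le\limsup\theta_L<1$ if $\beta>\beta_K$.
\item[(d)] $\xi=\infty$ if $\beta\ge\beta_K$, and $\eta/C\le(\beta_K-\beta)\,\xi\le C$ if $\beta<\beta_K$.
\end{itemize}
\end{theorem}

\begin{remark}
For the REM the two quotients in (a) equal $1/2$ and $0$, and the entropy is $(\beta_c^2-\beta^2)_+/4$. In the theorem $M$ stays fixed while $L\to\infty$. The coefficients $v_p$ are chosen inductively and are not explicit. We do not prove the theorem for $v=0$, nor that the quotients in (a) have one-sided limits.
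\end{remark}

\subsection{Basic estimates}

From now on $c,C$ denote positive constants that depend only on $d$. Unless stated otherwise, $\beta\in I$ and $v\in\mathcal V_\delta$, where $\delta$ is smaller than a constant depending on $d$. All estimates are uniform in such $\beta$ and $v$.

We write
$$
-\beta H(\s)=U(\s)=J\cdot\phi(\s)=\sum_\alpha U_\alpha(\s),\qquad U_\alpha=J_\alpha\cdot\phi_\alpha ,
$$
where $J$ has the standard Gaussian law $\gamma$. The {\em terms} $\alpha$ are the edges and the cubes in (\ref{cov}). For an edge $e=\{x,y\}$, the vector $\phi_e(\s)$ is $\beta\sqrt{M/2d}$ times the basis vector indexed by $(\s_x,\s_y)$. For a cube of side $p$, the vector $\phi_\alpha(\s)$ is $\beta\sqrt{Mv_p/2}$ times the $p$th tensor power of the unit vector $p^{-d/2}(\ind\{\s_y=a\})_{y,a}$, with $y$ in the cube.

Let $X_\alpha\subset\T$ be the support of a term, $a_\alpha=|\phi_\alpha|$, and $\|U_\alpha\|=\max_\s|U_\alpha(\s)|$. Then
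\begin{equation}\label{sizes}
\sum_{\alpha:\,X_\alpha\ni x}|X_\alpha|^2a_\alpha^2\le CM,\qquad \E\|U_e\|\le CM,\qquad \E\|U_\alpha\|\le CMp^{d/2}\delta^{p/2},
\end{equation}
the last bound being for a cube of side $p$.

A shift $\s\mapsto\s+\tau$ permutes the coordinates of each $\phi_\alpha$. We call $F(J,\s)$ {\em gauge invariant} if it is unchanged when $\s$ is shifted and $J$ is permuted accordingly. The law of such a function under $\E\langle\cdot\rangle$ is the law of $F(J,0)$ under the probability measure
$$
d\nu=\rho\,d\gamma,\qquad \rho=q^NG(0)=q^Ne^{U(0)}/Z .
$$
In particular, a gauge invariant function of $J$ alone has the same law under $\nu$ and $\gamma$. We abbreviate $\cB_\eta=\cB_\eta(0)$.

The density $\rho$ is log-concave, because $\ln Z$ is convex in $J$. We use the following fact \cite[Chapter 5]{L}. If a probability measure has a log-concave density with respect to a Gaussian measure of covariance $t\,{\rm Id}$, $t\le1$, then every $K$-Lipschitz function $F$ satisfies
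\begin{equation}\label{conc}
\E\,e^{\lambda(F-\E F)}\le e^{\lambda^2K^2/2}\quad(\lambda\in\mathbb R),\qquad \Var F\le K^2 .
\end{equation}

It is convenient to measure the pressure from its annealed value:
$$
D(\beta,v)=\ln2+\frac{\beta^2}4(1+|v|)-P(\beta,v).
$$

\begin{lemma}\label{pressure}
For all real $\beta$ the limit $P$ exists. The function $D$ is even, nonnegative and convex in $\beta$, with $D''\le(1+|v|)/2$. Moreover
\begin{equation}\label{sumrule}
D'=\lim_{L\to\infty}\frac\beta2\,\E\Big\langle R_{\rm link}+\sum_{p\le L}v_pR_{\Lambda_p}^p\Big\rangle .
\end{equation}
As $M\to\infty$, $D(\beta,0)$ and $D'(\beta,0)$ tend to zero uniformly on $[0,\beta_c]$.
\end{lemma}
\begin{proof}
By (\ref{sizes}), cutting $\T$ into independent cubes of side $\ell$ changes $P_L$ by $O(1/\ell)$. So $P_L$ converges. Jensen's inequality gives $D\ge0$. By (\ref{conc}),
$$
0\le\beta^2MNP_L''=\E\Var_G U\le\Var_\nu U(0)\le\beta^2MN(1+|v|)/2 .
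$$
Hence the first derivatives converge too, and (\ref{sumrule}) follows by Gaussian integration by parts.

For $v=0$, add the sites one at a time in lexicographic order. All but $O(N/L)$ of them have exactly $d$ earlier neighbors. By Jensen's inequality, such a site increases $\E\ln Z$ by at least $M$ times the pressure of a REM with $M$ spins, and the other sites do not decrease it. At $\beta_c$ the REM pressure tends to $\ln2+\beta_c^2/4$ \cite{GS}. Thus $D(\beta_c,0)\to0$. Finally $0\le D(\beta-t)\le D(\beta)-tD'(\beta)+t^2/4$ for all $t$, so $(D')^2\le D$.
\end{proof}

Define the entropy inside a ball by
$$
S^\eta_L=\frac1{MN}\,\E_\nu\ln\frac{G(\cB_\eta)}{G(0)},\qquad S^\eta=\limsup_LS_L^\eta .
$$
The choice $\eta=1$ gives the total entropy $S=P-\beta P'$. Therefore
\begin{equation}\label{split}
0\le\Sigma^\eta=S-S^\eta,\qquad S'=-\beta P''\ \text{ almost everywhere.}
\end{equation}

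\begin{lemma}\label{lip}
For $0<\eta\le1$ we have $0\le S^\eta\le(\eta+1/M)\ln2$ and
$$
|S^\eta(\beta,v)-S^\eta(\beta',v')|\le C\sqrt\eta\,|\beta-\beta'|+C|v-v'|^{1/2}.
$$
\end{lemma}
\begin{proof}
The first claim follows from Jensen's inequality and
\begin{equation}\label{count}
\E_\nu\big[G(\cB_\eta)/G(0)\big]=\E\sum_\s G(\cB_\eta(\s))=|\cB_\eta|\le2^Nq^{\eta N}.
\end{equation}
For the second, vary the amplitudes $a_\alpha$ smoothly and denote the derivative by a dot. Let $F=\ln\sum_{\s\in\cB_\eta}e^{U(\s)-U(0)}$. The derivative of $\E_\nu F$ is
$$
\E_\nu\dot F+{\rm Cov}_\nu\big(F,\ \dot U(0)-\langle\dot U\rangle\big).
$$
We have $|\dot F|\le\max_{\cB_\eta}|\dot U(\s)-\dot U(0)|$, whose mean we estimate by a union bound and $\rho\le q^N$. Also $\dot U(0)-\langle\dot U\rangle$ has second moment $\E\Var_G\dot U\le|\dot\phi|^2$. By (\ref{conc}), the absolute value of the derivative is at most
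$$
C\sqrt{MN}\max_{\cB_\eta}|\dot\phi(\s)-\dot\phi(0)|+|\dot\phi|\max_{\cB_\eta}|\phi(\s)-\phi(0)| .
$$
On $\cB_\eta$ we have $|\phi(\s)-\phi(0)|^2\le\beta^2MN\eta(2+\sum_ppv_p)$. If $\beta$ varies, then $\dot\phi=\phi/\beta$. If $\sqrt{v_p}$ moves linearly to $\sqrt{v'_p}$ in unit time, then $|\dot\phi|^2\le CMN|v-v'|$.
\end{proof}

In particular $\Sigma^\eta$ is jointly continuous, and it is $C$-Lipschitz in $\beta$.

\section{Surface Tension}

We work under $\nu$, so that one replica is the configuration $0$. For $A\subset\T$, let $\partial A$ be the set of edges joining $A$ to $A^c$. Let $\partial^-A\subset A$ and $\partial^+A\subset A^c$ be the sets of their endpoints. The event that $\partial A$ is an interface is
$$
\cE_A=\{\s:\ \s_x=0\text{ for all }x\in\partial^-A,\quad \s_y\neq0\text{ for all }y\in\partial^+A\}.
$$

\subsection{Contours}

A set is {\em small} if it fits in a cube of side $L/2$. Given a nonempty connected $\Gamma\subset\T$, we say that $A$ is {\em attached} to $\Gamma$ if every small connected component of $A$ or of $A^c$ meets $\Gamma$. Its {\em size} is $|\partial A|+|\Gamma|$.

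\begin{lemma}\label{geo}
(a) If $|\partial A|<cL$, then $A$ or $A^c$ is covered by cubes whose sides add up to at most $C|\partial A|$.

(b) If $A$ is attached to $\Gamma$ and has size at most $w$, then some walk of length at most $Cw$, from a fixed point of $\Gamma$, visits all of $\partial A$. There are at most $e^{Cw}$ such sets.
\end{lemma}
\begin{proof}
Call two edges adjacent if they lie on a common plaquette, and let $W_i$ be the components of $\partial A$. Each $W_i$ meets every plaquette in an even number of edges. If $|W_i|<cL$, then $W_i$ lies in a cube of side at most $C|W_i|\le L/2$. Lift it to $\Z^d$, where plaquettes generate all cycles. We find $W_i=\partial V_i$ for a nonempty subset $V_i$ of that cube. In case (a), $A$ or $A^c$ is then the symmetric difference of the $V_i$.

In case (b), such a $V_i$ contains a component of $A$ or of $A^c$, so it meets $\Gamma$. Thus $W_i$ is within distance $C|W_i|$ of $\Gamma$. This also holds trivially when $|W_i|\ge cL$. Hence $\partial A$ and $\Gamma$ lie in a connected graph with at most $Cw$ edges, and both claims follow.
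\end{proof}

Given $\s$ and $\Gamma$, remove from $\T$ the connected clusters of zeros of $\s$ that meet $\Gamma$. Take the components of what remains that meet $\Gamma$, and let $A(\s,\Gamma)$ be the complement of their union. By construction $A=A(\s,\Gamma)$ is attached to $\Gamma$, and $\s\in\cE_A$. The set $A$ contains the removed clusters, and it contains no site of $\Gamma$ where $\s\ne0$.

\subsection{The cost of an interface}

For random variables depending on $A$, we write $X\preceq Y$ if, for all $\epsilon,K>0$ and all $M\ge M_0(\epsilon,K)$,
$$
\nu(X>Y+\epsilon Mw)\le e^{-Kw}\qquad\text{for all $A$ and all $w\ge\max\{1,|\partial A|\}$}.
$$
This holds, for example, when $\E_\nu e^{X-Y}\le1$. Let $\mu_A$ be the Gibbs measure on $A$ formed with the terms supported in $A$, and set
$$
F_A=\ln\mu_A(0)-\ln G(\s_A=0\mid\s_{A^c}=0).
$$

\begin{lemma}\label{wall}
$\ln G(\cE_A)\preceq F_A+C\sqrt\delta\,M|\partial A|$.
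\end{lemma}
\begin{proof}
Let $X$ be the sum of $\|U_\alpha\|$ over the cubes that meet both $A$ and $A^c$. At most $p^d|\partial A|$ of them have side $p$. So $X\preceq C\sqrt\delta M|\partial A|$ by (\ref{sizes}) and (\ref{conc}). Let $G'$ be the Gibbs measure without these terms. Put
$$
Y(\s_A)=\sum_{\s_{A^c}}\mu_{A^c}(\s_{A^c})\exp\sum_{e\in\partial A}U_e(\s),\qquad \bar Y=\sum_{\s_A}\mu_A(\s_A)Y(\s_A).
$$
Let $Y^*$ be the part of $Y(0)$ in which no spin of $\partial^+A$ is zero. Then
$$
G'(\cE_A)=\mu_A(\s_{\partial^-A}=0)\,Y^*/\bar Y .
$$
Under $\gamma$, condition on all couplings except those of the edges in $\partial A$. The variables $\ln Y(\s_A)$ then have a common mean $m$, and by Jensen's inequality $\ln\bar Y$ has mean at least $m$. These functions are $C\sqrt{M|\partial A|}$-Lipschitz. Since $\ln\bar Y-m$ is gauge invariant, we get $m\preceq\ln\bar Y$.

Next, $Y^*$ is nondecreasing in the coordinates $J_e(a,a')$ with $e\in\partial A$ and $(a,a')\neq(0,0)$, while $\rho$ is decreasing in them. By the Harris inequality \cite{H}, oppositely monotone functions of independent variables are negatively correlated. Hence
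$$
\nu(\ln Y^*>m+t)\le\gamma(\ln Y^*>m+t)\le\gamma(\ln Y(0)>m+t),
$$
and so $\ln Y^*\preceq m$.

Finally, let $A^\circ=A\setminus\partial^-A$. We have
$$
\frac{\mu_A(0)}{\mu_A(\s_{\partial^-A}=0)}=G'(\s_{A^\circ}=0\mid\s_{\T\setminus A^\circ}=0)\ge e^{-2X}G(\s_A=0\mid\s_{A^c}=0).
$$
Together with $G\le e^{2X}G'$, this proves the lemma.
\end{proof}

We now bound each of the two terms of $F_A$ by a sum over sites.

Let $(B_t)_{t\le1}$ be a Brownian motion in the space of the couplings, and reweight its law by $\rho(B_1)$. We still call the result $\nu$, and set $J=B_1$. Let
$$
\rho_t(y)=\int\rho(y+\sqrt{1-t}\,g)\,d\gamma(g),\qquad u(t)=\nabla\ln\rho_t(B_t).
$$
The blocks of $u$ satisfy $|u_\alpha|\le2a_\alpha$. By Girsanov's theorem, $\tilde B_t=B_t-\int_0^tu$ is a Brownian motion under $\nu$. It\^o's formula gives $\ln\rho(J)=\sum_\alpha i_\alpha$, where
\begin{equation}\label{idef}
i_\alpha=\int_0^1u_\alpha\cdot dB_\alpha-\frac12\int_0^1|u_\alpha|^2dt=\int_0^1u_\alpha\cdot d\tilde B_\alpha+\frac12\int_0^1|u_\alpha|^2dt .
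\end{equation}
Each $i_\alpha$ has nonnegative mean. By symmetry, $k=\E_\nu i_e$ is the same for all edges. We root at $x$ the cubes $x+\Lambda_p$ and the $d$ edges leaving $x$ in the positive directions. Let $i_x$ be the sum of $i_\alpha$ over the terms rooted at $x$.

Next, partition $\T$ into nested dyadic boxes, those of level $n$ having side $2^n$. Order the sites so that every box is an interval. For $z\in\T$, translate the boxes and the order by $z$, and put
$$
j^z_x=-\ln G(\s_x=0\mid\s_y=0\text{ for all }y<x),\qquad h^z_x=i_x+j^z_x-\ln q .
$$
Let $j_x$ and $h_x$ be the averages over $z$. We write $h(A)=\sum_{x\in A}h_x$, and similarly for the other fields. Since $j^z(\T)=-\ln G(0)$, we have $h^z(\T)=0$. Translation invariance then gives $\E_\nu h_x=0$.

\begin{lemma}\label{shearer}
$F_A\preceq h(A)-k|\partial A|/2$. Moreover $k\ge cM$ when $M$ and $L$ are large.
\end{lemma}
\begin{proof}
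Reweighting $\nu$ by $\exp(-\sum_{X_\alpha\subset A}i_\alpha)$ gives Wiener measure reweighted by $\exp(\sum_{X_\alpha\not\subset A}i_\alpha)$. Under that probability measure the blocks $B_\alpha$ with $X_\alpha\subset A$ are Brownian, by Girsanov's theorem. Hence
$$
\E_\nu\Big[q^{|A|}\mu_A(0)\exp\Big(-\sum_{X_\alpha\subset A}i_\alpha\Big)\Big]=\int q^{|A|}\mu_A(0)\,d\gamma=1 .
$$
For fixed $\s_{A^c}$, the product $\prod_{x\in A}G(\s_x\mid\s_{<x})$ sums to one over $\s_A$. By gauge invariance and convexity,
$$
\E_\nu\big[e^{-j(A)}/G(\s_A=0\mid\s_{A^c}=0)\big]\le1 .
$$
Therefore $F_A\preceq h(A)-\sum'i_\alpha$, where the sum is over the terms rooted in $A$ but not contained in $A$. Exactly $|\partial A|/2$ of these are edges, so the sum has mean at least $k|\partial A|/2$. Apply Lemma \ref{iconc} of the Appendix with $V\le CM|\partial A|$, with $s$ a small constant, and with $t$ a multiple of $w$. It gives $k|\partial A|/2\preceq\sum'i_\alpha$.

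By convexity in the amplitude of the edges, Jensen's inequality and Lemma \ref{pressure},
$$
\E\Big\langle\sum_eU_e\Big\rangle\ge MN\big(P_L(\beta,0)-\ln2-\beta^2|v|/4\big)\ge cMN .
$$
So $|\E_\nu J_e|\ge c\sqrt M$. Since $\E_\nu J_e=\E_\nu\int_0^1u_e\,dt$, we have $k\ge|\E_\nu J_e|^2/2$.
\end{proof}

We are left with a surface tension of order $M$ and a centered random field $h$. The next lemma is proved in the Appendix.

\begin{lemma}\label{chain}
Let $d\ge3$ and $\epsilon>0$, and let $M$ be large enough. For every connected $\Gamma$ and $w\ge|\Gamma|$, with probability at least $1-\frac12\exp(-w^{1/(4d)})$, all attached sets of size at most $w$ satisfy $|h(A)|\le\epsilon Mw$.
\end{lemma}

Let $\cE(\Gamma,y)$ be the union of $\cE_A$ over the sets attached to $\Gamma$ with $|\partial A|\ge y$. Let $\cE_0(\Gamma,y)$ be the same union restricted to small sets.

\begin{proposition}\label{tension}
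There is $c_0=c_0(d)>0$ with the following property. Let $\zeta,K>0$, and let $M$ and $L$ be large enough. For every connected $\Gamma$ and $y\ge\zeta|\Gamma|$,
\begin{align}
\nu\big\{G(\cE(\Gamma,y))>e^{-c_0My}\big\}&\le C\exp(-|\Gamma|^{1/(4d)}),\label{ta}\\
\nu\big\{G(\cE_0(\Gamma,y))>e^{-c_0My}\big\}&\le\exp(-K|\Gamma|^{(d-2)/(d-1)}).\label{tb}
\end{align}
\end{proposition}
\begin{proof}
Fix $w\in\{2|\Gamma|,4|\Gamma|,\dots\}$, and consider the sets in the union whose size lies in $(w/2,w]$. They satisfy $w\le2(1+1/\zeta)|\partial A|$. There are at most $e^{Cw}$ of them, so the relations $\preceq$ above hold for all of them simultaneously.

Let $F^*$ be the maximum of $F_A+k|\partial A|/2$ over these sets. By Lemmas \ref{shearer} and \ref{chain}, $F^*\le2\epsilon Mw$ except with probability $\exp(-w^{1/(4d)})\le1/2$. Take $\epsilon$ small in terms of $\zeta$. When $F^*\le3\epsilon Mw$, Lemma \ref{wall} gives $G(\cE_A)\le e^{-2c_0M|\partial A|}$, because $k\ge cM$ and $\delta$ is small. Summing over $A$ and $w$ proves (\ref{ta}).

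A small set satisfies $|A|\le|\partial A|^{d/(d-1)}$, and $F_A$ depends only on the terms that meet $A$. So the maximum $F^*$ over small sets is Lipschitz, with squared constant at most $CMw^{d/(d-1)}$. Its median is at most $2\epsilon Mw$. By (\ref{conc}),
$$
\nu(F^*>3\epsilon Mw)\le C\exp\big(-c\,\epsilon^2Mw^{(d-2)/(d-1)}\big),
$$
which gives (\ref{tb}).
\end{proof}

\subsection{Local and global overlaps}

\begin{corollary}\label{gap}
Let $0<\zeta<1/100$ and let $M$ be large enough. Then $\E\langle\ind\{\zeta<R<1-\zeta\}\rangle\to0$ as $L\to\infty$, and for every $p\ge1$,
\begin{equation}\label{moments}
\limsup_{L\to\infty}\E\big\langle R_{\Lambda_p}^p\,\ind\{R<1-\zeta\}\big\rangle\le\zeta^p .
\end{equation}
\end{corollary}
\begin{proof}
Suppose $R(0,\s)<1-\zeta$. Then some axis-parallel line has at least $\zeta L$ nonzero spins. Suppose also that $R>\zeta$, or that some cluster of zeros has $\ell^\infty$ diameter at least $L/8$. Then some parallel line has at least $\zeta L$ zeros, or meets that cluster.

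Join the two lines by a fixed shortest path to form $\Gamma$. There are at most $N^2$ choices, and $L\le|\Gamma|\le CL$. Let $A=A(\s,\Gamma)$. Neither $A$ nor $A^c$ can be covered by cubes whose sides add up to less than $\zeta L$. So $|\partial A|\ge c\zeta L$ by Lemma \ref{geo}(a). By (\ref{ta}), the probability of this situation tends to zero. This proves the first claim.

It also lets us assume in (\ref{moments}) that all clusters of zeros have diameter less than $L/8$. If $R_{\Lambda_p}\ge\zeta/2$, then one of the $p$ parallel cross-sections $\Gamma$ of $\Lambda_p$ contains at least $y=\zeta p^{d-1}/2$ zeros. Let $A$ be the union of the clusters of zeros that meet $\Gamma$, with its holes filled. It is small and attached, and $\s\in\cE_A$. Each line orthogonal to $\Gamma$ through one of these zeros contains an edge of $\partial A$. Thus $\s\in\cE_0(\Gamma,y)$. By (\ref{tb}), the total probability is at most
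$$
p\big(e^{-Kp^{d-2}}+e^{-c_0My}\big)\le(\zeta/2)^p
$$
for large $K$ and $M$, uniformly in $p$. The left side of (\ref{moments}) is therefore at most $2(\zeta/2)^p$.
\end{proof}

The function $\ln G(\cB_\eta)$ is $C\sqrt{MN}$-Lipschitz. By (\ref{conc}), $\E_\nu G(\cB_\eta)\to0$ along any sequence of volumes on which $\Sigma_L^\eta$ stays away from zero. With the corollary this gives, for $\zeta\le\eta<1/2$,
\begin{equation}\label{dich}
\Sigma^\eta>0\quad\Longrightarrow\quad\theta_L\to0 .
\end{equation}

\section{The Kauzmann Transition}

We fix the parameters in the following order, each one sufficiently small in terms of $d$ and the preceding ones: $\eta$, then $\delta$, then a number $\omega$. Decreasing $\delta$ only strengthens the theorem. We set $\zeta=\omega^{10}$, and finally take $M$ large. We write $\Sigma=\Sigma^\eta$.

\subsection{Lower bound}

The first bound on the pressure says that, in the liquid, the $p$-site terms are annealed up to a relative error $C\zeta^p$.

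\begin{proposition}\label{lower}
If $v,v'\in\mathcal V_\delta$ and $v'_p\le v_p$ for all $p$, then
$$
0\le D(\beta,v)-D(\beta,v')\le C\sum_p(v_p-v'_p)\big(\zeta^p+\theta(\beta,v)\big).
$$
\end{proposition}
\begin{proof}
Write $U=U^1+\lambda U^2$, where $U^1$ is the model $v'$, and $U^2=J^2\cdot\phi^2$ consists of independent cube terms with coefficients $v-v'$. Let $f(\lambda)=\E\ln Z$.

Given two replicas $\s,\s'$, the couplings have a log-concave density with respect to their Gaussian law, proportional to $G(\s)G(\s')$. The shift by $\s+\s'$ exchanges the replicas. So $U^2(\s)-U^2(\s')$ has conditional mean zero, and (\ref{conc}) gives
$$
f''=\tfrac12\E\big\langle(U^2(\s)-U^2(\s'))^2\big\rangle\le\tfrac12\E\big\langle|\phi^2(\s)-\phi^2(\s')|^2\big\rangle=f'/\lambda .
$$
Thus $f$ is concave in $\lambda^2$, and the finite-volume version of $D$ is convex on the segment from $v'$ to $v$. Its derivative along the segment is $\frac{\beta^2}4\sum_p(v_p-v'_p)\E\langle R^p_{\Lambda_p}\rangle\ge0$. We bound it by its value at $v$, and use (\ref{moments}) along volumes with $\theta_L\to\theta$.
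\end{proof}

\subsection{Upper bound}

The second bound says that the same terms cannot be annealed when the configurational entropy is too small.

\begin{proposition}\label{upper}
There is $C_1=C_1(d)$ with the following property. Let $\Sigma(\beta,v')\le s$, where $0<s\le1$, and obtain $v$ from $v'$ by adding $C_12^ps$ to $v'_p$. Then
$$
D(\beta,v)-D(\beta,v')\ge cs^2 .
$$
\end{proposition}
\begin{proof}
Let $G$ be the Gibbs measure of $v'$, and let $U^2$ be the added term. Its variance is $2aMN$, where $a=\beta^2C_12^ps/4$. We must show that
$$
\E\ln\langle e^{U^2}\rangle\le(a-cs^2)MN+o(N)
$$
along some sequence of volumes. We take one with $\Sigma_L^\eta\le2s$.

Let $\mathcal A=\{\s:G(\cB_\eta(\s))\ge e^{-3sMN}\}$. By (\ref{conc}) and Markov's inequality, $G(\mathcal A^c)\le e^{-cs^2MN}$ with probability tending to one. On that event, Jensen's inequality gives
$$
\E_2\ln\langle\ind_{\mathcal A^c}e^{U^2}\rangle\le(a-cs^2)MN,
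$$
where $\E_2$ averages over $U^2$.

A maximal family of disjoint balls with centers in $\mathcal A$ has at most $e^{3sMN}$ members. It yields a partition of $\mathcal A$ into that many cells, inside each of which $R\ge1-4\eta\ge1/2$. By convexity, the covariance of $U^2$ is at least $2aMNR^p$. On $\mathcal A$ it therefore dominates the covariance of the two-level GREM
$$
\sqrt{2aMN}\,\big(\sqrt\kappa\,g_{{\rm cell}(\s)}+\sqrt{1-\kappa}\,g_\s\big),\qquad\kappa=2^{-p},
$$
with equality on the diagonal. Here the $g$'s are independent standard Gaussians. By quadratic interpolation \cite[Lemma 2.1]{GS}, replacing $U^2$ with this field can only increase $\E_2\ln\langle\ind_{\mathcal A}e^{U^2}\rangle$. We bound the first level by its maximum, and the second by Jensen's inequality:
$$
\frac1{MN}\E_2\ln\langle\ind_{\mathcal A}e^{U^2}\rangle\le a-a\kappa+2\sqrt{3a\kappa s}\le a-s,
$$
if $C_1$ is large. Given $G$, the logarithms of both partial sums are concentrated on the scale $\sqrt N$. So $\E_2\ln\langle e^{U^2}\rangle$ exceeds the larger of their means by at most $o(N)$. On the exceptional event we use the bound $aMN$.
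\end{proof}

\subsection{Choice of the coefficients}

Put $\beta_-=\beta_c/2$ and $s_n=\omega^{n+1}$. Put $l_n=s_n/(4C_2)$, where $C_2=C_2(d)\ge1$ is a Lipschitz constant of $\Sigma$ in $\beta$. We construct models $v^n=(v_1,\dots,v_n,0,\dots)$ and points $\beta_{-1},\beta_0,\beta_1,\dots$. We use the notation $D_n=D(\cdot,v^n)$, $\Sigma_n=\Sigma(\cdot,v^n)$, and
$$
I_n=[\beta_-,\beta_{n-1}+2l_n],\qquad \pi_n(\beta)=\eta\sum_{m=0}^n2^{-m}(\beta-\beta_{m-1})^2 .
$$

\begin{lemma}\label{choice}
These can be chosen so that $v_p\le\delta^p$, $|\beta_{-1}-\beta_c|\le C\eta$, and for every $n\ge0$:
\begin{itemize}
\item[(i)] the minimum of $\Sigma_n$ on $[\beta_-,\beta_{n-1}]$ equals $s_n$;
\item[(ii)] $\beta_n$ maximizes $D_n-\pi_n$ on $I_n$, and $|\beta_n-\beta_{n-1}|\le\omega^2s_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that (i) implies $\Sigma_n\ge s_n/2$ on $I_n$.

By Lemma \ref{pressure}, $S(\beta,0)\to(\beta_c^2-\beta^2)/4$ uniformly on $[\beta_-,\beta_c]$ as $M\to\infty$. Let $\beta_{-1}$ be the first point of $I$ where $\Sigma_0=s_0$. By (\ref{split}) and Lemma \ref{lip}, it exists, it is within $C\eta$ of $\beta_c$, and $I_0\subset[\beta_-,\beta_c]$. Since $D_0$ tends to zero uniformly on $[\beta_-,\beta_c]$, any maximizer $\beta_0$ satisfies (ii) for large $M$.

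Assume (i) and (ii) at stage $n$. The minimum of $\Sigma_n$ on $[\beta_-,\beta_n]$ lies between $s_n/2$ and $2s_n$. Let $\beta$ attain it, and first try
$$
v_{n+1}=C_12^{n+2}s_n=2C_1(2\omega)^{n+1}\le\delta^{n+1}.
$$
By Proposition \ref{upper}, $D(\beta)$ increases by at least $c\omega^{2n+2}$. If $\theta$ were zero in the new model, Proposition \ref{lower} would bound the increase by $C\omega^{10n+10}$. So $\theta>0$, and $\Sigma(\beta)=0$ by (\ref{dich}). By continuity, some smaller value of $v_{n+1}$ gives (i) at stage $n+1$. We choose that value.

Now $\Sigma_{n+1}>0$ on $I_{n+1}\subset I_n$. By (\ref{dich}) and Proposition \ref{lower},
$$
0\le D_{n+1}-D_n\le C\zeta^{n+1}\quad\text{on }I_{n+1}.
$$
Together with (ii), this gives for $\beta\in I_{n+1}$
$$
(D_{n+1}-\pi_{n+1})(\beta)\le(D_{n+1}-\pi_{n+1})(\beta_n)+C\zeta^{n+1}-2^{-n-1}\eta(\beta-\beta_n)^2 .
$$
Hence any maximizer satisfies $(\beta_{n+1}-\beta_n)^2\le C(2\zeta)^{n+1}/\eta\le(\omega^2s_{n+1})^2$.
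\end{proof}

We take $v=(v_p)_{p\ge1}$ and $\beta_K=\lim\beta_n$. From now on $P,D,S,\Sigma$ and $\theta$ refer to this model. Since $\beta_n$ is interior to $I_n$ and $\pi_n''\le4\eta$, we have $D_n'(\beta_n)=\pi_n'(\beta_n)$ and
\begin{equation}\label{touch}
D_n(\beta)\le D_n(\beta_n)+D_n'(\beta_n)(\beta-\beta_n)+2\eta(\beta-\beta_n)^2\qquad(\beta\in I_n).
\end{equation}
The functions $D_n$ converge uniformly on $I$ to $D$, and their derivatives are uniformly Lipschitz. Thus $D'(\beta_K)=\lim\pi_n'(\beta_n)$. From (ii) and the definition of $\pi_n$ we obtain
\begin{equation}\label{close}
D'(\beta_K)\le C\eta,\qquad |\beta_K-\beta_n|+|D'(\beta_K)-D_n'(\beta_n)|\le C\omega^2s_{n+1}.
\end{equation}

\subsection{High temperature region}

Let $g(t)=D(\beta_K-t)-D(\beta_K)+tD'(\beta_K)$. This function is convex and nonnegative. Letting $n\to\infty$ in (\ref{touch}) gives $g(t)\le2\eta t^2$ for $0\le t\le\beta_K-\beta_-$.

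If $2t\le\beta_K-\beta_-$, then $g'(t)\le g(2t)/t\le8\eta t$. For the remaining $t$, we have $g'(t)\le D'(\beta_K)\le C\eta t$. Therefore
$$
0\le D'(\beta_K)-D'(\beta)\le C\eta(\beta_K-\beta)\qquad(\beta_-\le\beta\le\beta_K).
$$
Since $|v|\le2\delta\le\eta$, this is the first inequality of Theorem \ref{main}(a).

By (\ref{split}) and an integration by parts,
$$
S(\beta)-S(\beta_K)=\int_\beta^{\beta_K}bP''(b)\,db=(1+O(\eta))\,\frac{\beta_K^2-\beta^2}4 .
$$
Lemma \ref{lip} then gives
$$
\Sigma(\beta)-\Sigma(\beta_K)=(1+O(\sqrt\eta))\,\frac{\beta_K^2-\beta^2}4 .
$$
In particular the minimum of $\Sigma$ on $[\beta_-,\beta_K]$ is attained at $\beta_K$. That minimum is zero, by Lemma \ref{choice}(i) and continuity. This proves (b) for $\beta\le\beta_K$. By (\ref{dich}), $\theta_L\to0$ for $\beta<\beta_K$.

\subsection{Low temperature region}

Let $\beta=\beta_K+t\in I$ with $t>0$. Since $\Sigma(\beta_K)=0$,
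$$
S(\beta)\ge S^\eta(\beta)\ge S^\eta(\beta_K)-C\sqrt\eta\,t=S(\beta_K)-C\sqrt\eta\,t .
$$
As $S'=-\beta P''$ and $P''\ge0$, the second inequality of (a) follows. In terms of $D$, it implies
\begin{equation}\label{right}
D'(\beta)\ge D'(\beta_K)+t/3,\qquad D(\beta)\ge D(\beta_K)+tD'(\beta_K)+t^2/6 .
\end{equation}

We claim that $\theta(\beta)>0$. By (\ref{sumrule}) and (\ref{moments}), $D'(\beta)\le C(\zeta+\theta(\beta))$. If $t>l_0$, the claim follows from (\ref{right}), because $l_0\ge c\omega$.

Otherwise choose $n\ge0$ with $l_{n+1}<t\le l_n$. Then $\beta\in I_n$, and the errors in the second inequality of (\ref{close}) are at most $C\omega^2t$. By Proposition \ref{lower} and convexity,
$$
D(\beta_K)\ge D_n(\beta_K)\ge D_n(\beta_n)+D_n'(\beta_n)(\beta_K-\beta_n).
$$
Subtracting (\ref{touch}) from (\ref{right}) now gives
$$
D(\beta)-D_n(\beta)\ge(1/6-C\eta-C\omega^2)\,t^2\ge c\,\omega^{2n+4}.
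$$
Proposition \ref{lower} bounds the left side by $C(\omega^{10n+10}+\theta(\beta))$. This proves the claim.

By (\ref{dich}), $\Sigma(\beta)=0$, which completes (b). For (c) it remains to bound $\theta_L$ from above. We have $P'(\beta)\ge P'(\beta_K)\ge c$. On the other hand, (\ref{sumrule}) gives $P'\le C\liminf_L(1-\E\langle R\rangle)$. Hence $\limsup\theta_L\le(1-c)/(1-\zeta)<1$, by Corollary \ref{gap}.

Implication (\ref{dich}) also applies at resolution $\zeta$. With Lemma \ref{lip}, it gives
\begin{equation}\label{fine}
\Sigma^\zeta(\beta)\le C(\beta_K-\beta)_+\qquad(\beta\in I).
\end{equation}

\subsection{The point-to-set length}

We finally prove (d). Fix $\ell$ and let $L\to\infty$. Place $\lfloor L/(\ell+1)\rfloor^d$ translates of $\Lambda_\ell$ in $\T$, with period $\ell+1$, and call them cavities. Their complement $\Gamma$ is connected, and $cN/\ell\le|\Gamma|\le CN/\ell$.

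Let $\Pi$ be the product, over the cavities $\Lambda$, of the measures $G(\,\cdot\mid\s_{\Lambda^c}=0)$, extended by zero on $\Gamma$. Only cube terms that meet $\Gamma$ can couple different cavities. Summing over those terms, we have
$$
G\ge e^{-F}\,\Pi,\qquad F=-\ln G(\s_\Gamma=0)+8\sum_\alpha|X_\alpha|\,\|U_\alpha\| .
$$

Every $\s\in\cB_\zeta$ has at most $\zeta|\Gamma|$ nonzero spins on one of the $N$ translates of $\Gamma$. For a given translate, divide the Gibbs probability of this event by the probability that all its spins vanish. As in (\ref{count}), the ratio has $\nu$-mean at most $2^{|\Gamma|}q^{\zeta|\Gamma|}$. Markov's inequality, (\ref{sizes}) and (\ref{conc}) then show that, with probability tending to one,
\begin{equation}\label{F}
\frac F{MN}\le\min\Big\{\frac C\ell,\ \Sigma_L^\zeta+\frac{C(\zeta+\sqrt\delta+1/M)}\ell\Big\}+o(1).
\end{equation}
For the first bound we used $-\E_\nu\ln G(\s_\Gamma=0)\le|\Gamma|\ln q$.

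Suppose $\bar R_L(\ell)\ge1-2\eta/3$ for infinitely many $L$. For these $L$ we have $\E_\nu\Pi(\cB_\eta)\ge1/3$. So $G(\cB_\eta)\ge e^{-F}/6$ with probability at least $1/6$. By (\ref{F}) and concentration, $\Sigma\le C/\ell$. With (b), this gives the upper bound on $\xi$.

Suppose instead that $\bar R_L(\ell)<1-\eta/2$ for all large $L$. Sample $J$ from $\nu$ and $\s$ from $\Pi$. With probability at least $\eta/4$, there are at least $c\eta N$ nonzero spins. In that case, for some residue $a$, the hyperplanes $x_1\equiv a\pmod{\ell+1}$ carry at least $y=c\eta N/\ell$ of them.

Let $\Gamma_a$ be the union of $\Gamma$ and these hyperplanes. The set $A(\s,\Gamma_a)$ contains $\Gamma$ and none of these nonzero sites. The sites lie in distinct rows of the cavities, so $\s\in\cE(\Gamma_a,y)$. Thus
$$
\sum_aG(\cE(\Gamma_a,y))\ge\eta e^{-F}/8
$$
with probability at least $\eta/8$. Comparing with (\ref{ta}) and (\ref{F}), we get $\Sigma^\zeta\ge c\eta/\ell$. By (\ref{fine}), this gives the lower bound on $\xi$, and $\xi=\infty$ for $\beta\ge\beta_K$. Theorem \ref{main} is proved.\hfill$\square$

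\appendix

\section{Proof of Lemma \ref{chain}: Concentration of the effective field}

In this appendix probabilities and expectations refer to $\nu$.

\begin{lemma}\label{iconc}
Let $\mathcal T$ be a set of terms and $V=\sum_{\mathcal T}a_\alpha^2$. For $0<s\le1/2$ and $t>0$,
$$
\nu\Big\{\Big|\sum_{\mathcal T}(i_\alpha-\E i_\alpha)\Big|>2sV+C\ln(1/s)\sqrt{Vt}\Big\}\le4e^{-t}.
$$
\end{lemma}
\begin{proof}
The martingale parts in (\ref{idef}) have total quadratic variation at most $4V$.

By Pr\'ekopa's theorem $\rho_t$ is log-concave. Since it is a Gaussian convolution, $\nabla^2\ln\rho_t\ge-{\rm Id}/(1-t)$. So $\nabla\ln\rho_t$ is $(1-t)^{-1}$-Lipschitz, and $\frac12\sum_{\mathcal T}|u_\alpha(t)|^2$ is a $2\sqrt V/(1-t)$-Lipschitz function of $B_t$.

The law of $B_t$ has density $\rho_t$ with respect to a Gaussian measure, so (\ref{conc}) applies. By H\"older's inequality, the centered integral over $[0,1-s]$ satisfies the exponential bound in (\ref{conc}) with $K=2\sqrt V\ln(1/s)$. The integral over $[1-s,1]$ lies in $[0,2sV]$.
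\end{proof}

\begin{lemma}\label{hconc}
For $n\ge0$ and $r\ge1$ there are nonrandom measures $\Delta^z_{n,r}$ on $\T$ with the following properties. Their average over $z$ gives each site mass at most $CM2^{-n-r}$. If $T$ is a union of level $n$ boxes of the partition $z$, then, except with probability $Ce^{-t}$,
$$
|h^z(T)-\E h^z(T)|\le\Delta^z_{n,r}(T)+C(n+1)2^{dr}\sqrt{M|T|t}+Ct .
$$
\end{lemma}
\begin{proof}
For $i(T)$, use Lemma \ref{iconc} with $s=2^{-n-r}$. It remains to treat $j^z$. By gauge invariance we may regard $\s$ as a Gibbs sample. For a box $Q$ of level $n$ we then have $j^z(Q)=-\ln G(\s_Q\mid\s_{<Q})$.

Let $\hat Q$ be the ancestor of $Q$ of level $m=n+r$, or $\T$ if $2^m\ge L$. Let $Q^-$ be the part of $\hat Q$ that precedes $Q$. Let $Q^+$ be the set of sites outside $\hat Q$ within $\ell^\infty$ distance $2^m$ of it. Let $\hat J$ be the couplings of the terms that meet $\hat Q$. Define
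\begin{align*}
\overline\jmath(Q)&=-\ln\mathbb P(\s_Q\mid\s_{Q^-},\hat J),\\
\underline\jmath(Q)&=\min_\tau\big[-\ln G(\s_Q\mid\s_{Q^-},\s_{Q^+},\tau)\big],
\end{align*}
where $\mathbb P$ is the joint law of $(J,\s)$, and $\tau$ ranges over the configurations outside $\hat Q\cup Q^+$.

\smallskip\noindent{\em Comparison.} For any family of level $n$ boxes, revealing the spins in order shows that
$$
\E\exp\sum_Q\big(j^z(Q)-\overline\jmath(Q)\big)=1 .
$$
Color the level $m$ boxes periodically with $2^d$ colors, and let $O$ be the union of one color class. For $Q\subset O$ we have $Q^+\subset O^c$, and hence $\underline\jmath(Q)\le-\ln G(\s_Q\mid\s_{<Q},\s_{O^c})$. Reveal $\s_{O^c}$ first and the other spins in order. For any family inside $O$ we obtain
$$
\E\exp\sum_Q\big(\underline\jmath(Q)-j^z(Q)\big)\le1 .
$$
Thus $\E\underline\jmath\le\E j^z\le\E\overline\jmath$ on each box. Also, except with probability $Ce^{-t}$,
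$$
\sum_{Q\subset T}\underline\jmath(Q)-Ct\le j^z(T)\le\sum_{Q\subset T}\overline\jmath(Q)+t .
$$

\smallskip\noindent{\em Fluctuations.} Each of $\overline\jmath(Q)$ and $\underline\jmath(Q)$ is $4a_\alpha$-Lipschitz in $J_\alpha$ if $\alpha$ meets $\hat Q$, and does not depend on $J_\alpha$ otherwise. A term meets $\hat Q$ for at most $|X_\alpha|2^{dr}$ boxes $Q$. By (\ref{sizes}), each of the two sums has squared Lipschitz constant at most
$$
16\cdot2^{dr}\sum_{Q\subset T}\ \sum_{\alpha\text{ meets }\hat Q}|X_\alpha|a_\alpha^2\le CM2^{2dr}|T| .
$$
So (\ref{conc}) gives the required concentration of both sums.

\smallskip\noindent{\em Means.} Let $m_0=-\E\ln G(\s_{\hat Q}\mid\s_{\hat Q^c})$. The sum of $\E\overline\jmath(Q)$ over $Q\subset\hat Q$ is the conditional entropy of $\s_{\hat Q}$ given $\hat J$. By (\ref{sizes}), it is at most
$$
-\E\ln\mu_{\hat Q}(\s_{\hat Q})\le m_0+CM2^{m(d-1)}.
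$$
Only cubes of side $p>2^m$ let $\tau$ influence $\hat Q$. So the sum of $\E\underline\jmath(Q)$ is at least
$$
m_0-CM2^{dm}\sum_{p>2^m}p^{3d/2}\delta^{p/2}\ge m_0-CM .
$$
Spread the mass $\E\overline\jmath(Q)-\E\underline\jmath(Q)$ uniformly over each $Q$. This measure has total mass at most $CMN2^{-m}$, and it is translated along with $z$. Its average over $z$ is therefore as claimed.
\end{proof}

\noindent{\bf Proof of Lemma \ref{chain}:} Since $h(A)=-h(A^c)$, we may assume $|A|\le N/2$. Fix $z$, and let $A_n$ be the union of the level $n$ boxes in which $A$ has density greater than $1/2$. Then $A_0=A$, and $A_n$ is empty at the top level. Therefore
$$
\ind_A=\sum_n\big(\ind_{T_n^+}-\ind_{T_n^-}\big),\qquad T_n^+=A_n\setminus A_{n+1},\quad T_n^-=A_{n+1}\setminus A_n .
$$

In the parent of a box of $T_n^\pm$, both $A$ and $A^c$ have density at least $2^{-d-1}$. By the isoperimetric inequality in a box, the parent contains at least $c2^{n(d-1)}$ edges of $\partial A$. Thus $T_n^\pm$ has at most $Cw2^{-n(d-1)}$ boxes, and only levels with $2^{n(d-1)}\le Cw$ contribute. Moreover $T_n^\pm\subset O_n$, the set of sites having at least $c2^{n(d-1)}$ edges of $\partial A$ within $\ell^\infty$ distance $2^{n+1}$. The set $O_n$ does not depend on $z$, and $|O_n|\le C2^nw$.

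To count the possible $T_n^\pm$, cut the walk of Lemma \ref{geo} into at most $Cw2^{-n(d-1)}$ pieces of length $2^{n(d-1)}$. Specify their starting points one after another, and then choose the boxes among those near these points. This leaves at most $\exp(C(n+1)w2^{-n(d-1)})$ possibilities.

Fix $r\ge1$. For $\lambda$ larger than a constant, apply Lemma \ref{hconc} to all these sets, with
$$
r_n=r+\lfloor n/(16d)\rfloor,\qquad t_n=\lambda w\,2^{-n(d-1)+n/4}.
$$
The total probability of failure is at most $C\exp(-c\lambda w^{1/(4d)})$. Because $d\ge3$, the fluctuation terms add up to at most
$$
C2^{dr}\lambda\sqrt M\,w\sum_n(n+1)2^{n/16-3n/8}\le C2^{dr}\lambda\sqrt M\,w .
$$
So, outside the failure event, the last quantity bounds
$$
Y^z=\max_A\Big\{|h^z(A)-\E h^z(A)|-\sum_n\Delta^z_{n,r_n}(O_n)\Big\}.
$$

Integrating in $\lambda$, we find a constant $C_3$ with
$$
\E\Big(\frac{Y^z}{2^{dr}\sqrt M\,w}-C_3\Big)_+\le\frac12\exp(-w^{1/(4d)}).
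$$
By convexity the same bound holds for the average of $Y^z$ over $z$. The average of $\E h^z(A)$ is zero. The average of $\sum_n\Delta^z_{n,r_n}(O_n)$ is at most $CMw\sum_n2^{-r_n}$. By Markov's inequality, with the required probability,
$$
\max_A|h(A)|\le C\big(2^{-r}M+2^{dr}\sqrt M\big)w .
$$
We choose first $r$ and then $M$ large.\hfill$\square$

\end{document}
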